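# On the Approximation Threshold of the Bilevel Mill Pricing Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bilevel location and mill pricing problem with zero opening costs, that is, the pricing problem for a given location. With $m$ customers, the best uniform price approximates it within $1+\ln m$. We prove that this guarantee is asymptotically optimal even when transportation costs are Euclidean distances in $\mathbb R^{20}$: for every $\varepsilon>0$, no polynomial algorithm attains the ratio $(1-\varepsilon)\ln m$ unless NP has randomized quasipolynomial algorithms. Under the same assumption, one cannot tell efficiently whether mill pricing earns almost as much as discriminatory pricing or hardly more than uniform pricing. In $\mathbb R^4$ this assumption excludes the ratio $(\ln m)^{1-\varepsilon}$.

Keywords: *bilevel problem, location, mill pricing, envy-free pricing, Euclidean space, approximation threshold, Log-APX, point–line incidences*

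## INTRODUCTION

A manufacturer with several facilities may charge one price everywhere, one price per facility, or one price per facility and customer. These are the uniform, mill, and discriminatory strategies [13]. Panin and Plyasunov [17] showed that the joint choice of locations and prices is Poly-APX-complete for each of them, even under the triangle inequality. Their reduction relies on opening costs that absorb nearly all the revenue. Once the locations are given, the strategies differ. Uniform and discriminatory pricing become easy, whereas mill pricing stays NP-hard and lies in Log-APX [17, 18].

Mill pricing for a given location is also known as unit-demand envy-free pricing with unlimited supply. A single price gives a logarithmic guarantee [1, 12]. Lower bounds were obtained in [4, 5, 7, 9, 12]. In terms of the number $m$ of customers, the strongest published bound known to us is $(\log m)^{1-\varepsilon}$, under an assumption stronger than $\mathrm P\ne\mathrm{NP}$ [7]. The superconstant bounds use unrestricted cost matrices. In location models the costs are usually distances in a space of fixed dimension, and geometry does help in related pricing models [8, 10]. This raises the question of whether it allows an algorithm to beat the guarantee of a single price.

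We show that from dimension 20 on it does not, unless NP has randomized quasipolynomial algorithms. The threshold is $(1+o(1))\ln m$, including the leading constant. This improves the bound of [7] even for unrestricted matrices, although our reduction is randomized. In dimension 4 we exclude the ratio $(\ln m)^{1-\varepsilon}$ under the same assumption.

The main tool is a lemma that moves an arbitrary constraint system onto the points and lines of a planar grid while almost preserving its value. Its sampling step follows an idea of Katz and Trevisan [16], and a related subsampling theorem for dense systems appears in [3]. Random subsets of grids were used for lower bounds on $\varepsilon$-nets for lines in [2, 15], and constant-factor approximation of line covering was recently ruled out in [19]. The lemma alone produces too many customers for a tight bound. We therefore apply it to an instance with few price levels and take a fivefold product. The product multiplies the numbers of levels but only adds the dimensions and the logarithms of the grid sizes. Graph products were applied to pricing in [5]. The soundness property that survives our product is close to the hardness of learning monomials [11].

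Section 1 describes the problems, and Section 2 contains the results and their proofs.

## 1. STATEMENTS OF THE PROBLEMS

Write $[k]=\{1,\dots,k\}$. We use the following data:

$I=[n]$ is the set of facilities;

$J=[m]$ is the set of customers;

$b_j\ge0$ is the budget of customer $j$;

$c_{ij}\ge 0$ is the transportation cost between facility $i$ and customer $j$.

Opening costs are zero throughout, so all facilities may be regarded as open. The manufacturer announces prices $p_i\ge0$. Customer $j$ selects a facility minimizing $p_i+c_{ij}$ and buys one unit if this sum is at most $b_j$. As in [17], ties are resolved in favor of the manufacturer. Thus the mill pricing problem is

$$\sum_{i\in I}\sum_{j\in J}p_ix_{ij}\to\max_{p\ge 0,\;x},$$

where $x$ is an optimal solution of the lower-level problem

$$\sum_{i\in I}\sum_{j\in J}(b_j-c_{ij}-p_i)x_{ij}\to\max_x,\qquad \sum_{i\in I}x_{ij}\le1\quad(j\in J),\qquad x_{ij}\in\{0,1\}.$$

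The price $\infty$ stands for any price above all budgets. Uniform pricing requires all $p_i$ to be equal, and discriminatory pricing allows prices $p_{ij}$. Denote the three optimal revenues by $\mathrm{OPT_M}$, $\mathrm{OPT_U}$, and $\mathrm{OPT_D}$. They satisfy the known inequalities

$$\mathrm{OPT_U}\le\mathrm{OPT_M}\le\mathrm{OPT_D}\le(1+\ln m)\,\mathrm{OPT_U}.\tag{1}$$

Indeed, order the customers so that the numbers $V_j=\max_i(b_j-c_{ij})_+$ are nonincreasing. Then $\mathrm{OPT_D}=\sum_jV_j$ and $\mathrm{OPT_U}=\max_jjV_j$. In particular, both are easy to compute.

An *instance in* $\mathbb R^d$ has rational budgets, and its facilities and customers occupy rational points of $\mathbb R^d$. The costs $c_{ij}$ are the Euclidean distances, which can be evaluated to any required precision. Several customers may share a point, and each of them is counted in $m$.

We need two auxiliary classes. In a *set instance*, customer $j$ has a nonempty set $S_j\subseteq I$ and a *value* $v_j>0$, with $b_j-c_{ij}=v_j$ for $i\in S_j$ and $b_j-c_{ij}<0$ otherwise. The customer pays $\min_{i\in S_j}p_i$ if this is at most $v_j$, and pays nothing otherwise.

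A *line instance of order* $D$ is a set instance with rational values of the following form. A facility is a $D$-tuple of lines $y+tx=c$ in the plane, with integer $t$ and $c$. A customer is located at a $D$-tuple of integer points. The set $S_j$ consists of the facilities each of whose lines contains the corresponding point of customer $j$.

Finally, BPQP denotes the class of languages decidable with bounded error in randomized time $2^{(\log s)^{O(1)}}$, where $s$ is the input length.

## 2. COMPUTATIONAL COMPLEXITY

We first realize line instances by distances. The map used is the classical Veronese map followed by a stereographic projection.

**Lemma 1.** *Fix $D$ and $\gamma\in(0,1]$. From a line instance of order $D$ one can construct in polynomial time an instance in $\mathbb R^{4D}$ with the same customers and a number $\kappa>0$ such that each of the three optimal revenues is multiplied by a factor in $[\kappa,(1+\gamma)\kappa]$.*

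**Proof.** Associate with a line $L\colon y+tx=c$ and a point $z=(x,y)$ the vectors

$$\alpha(L)=\frac{(t^2-1,\;2t,\;-tc,\;-c)}{t^2+1},\qquad \omega(z)=-\Big(\frac{x^2-y^2}{4},\;\frac{xy}{2},\;x,\;y\Big).$$

Expanding the squares gives

$$\|\alpha(L)-\omega(z)\|^2=\Big(1+\frac{x^2+y^2}{4}\Big)^2+\frac{(y+tx-c)^2}{t^2+1}.$$

Represent tuples by concatenating these vectors. All facilities of $S_j$ are then at the same distance $\rho_j$ from customer $j$. Every other facility is at squared distance at least $\rho_j^2+\theta$, where $\theta$ is the least of the numbers $1/(t^2+1)$.

Choose a rational $\kappa>0$ with $(\rho_j+2\kappa v_j)^2<\rho_j^2+\theta$ for all $j$. Choose rational budgets with $\kappa v_j\le b_j-\rho_j\le(1+\gamma)\kappa v_j$. Polynomially many bits suffice for both. The result is a set instance with the original sets and with values in $[\kappa v_j,(1+\gamma)\kappa v_j]$. For fixed sets, each optimal revenue is nondecreasing and positively homogeneous in the values. This proves Lemma 1. □

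We turn to the transfer lemma. Let $U$ be a set of $N$ *labels*, let $A$ be a finite set of *actions*, and let $R\ge1$. For a probability distribution $\mu$ on $U^R$ and a function $g\colon U^R\times A^R\to[-1,1]$, define

$$\operatorname{val}(\mu,g)=\max_{\sigma_1,\dots,\sigma_R\colon U\to A}\ \sum_{u\in U^R}\mu(u)\,g\big(u,(\sigma_t(u_t))_{t\in[R]}\big).$$

Take an integer $T\ge\max\{100,N,|A|,R\}$ and put $M=T^{26R}$ and $H=T^{30R}$. Let $\mathcal L$ be the set of lines $y+tx=c$ with *direction* $t\in[R]$ and $c\in[H]$, and let

$$Z=\{(x,y)\in\mathbb Z^2:\ 1\le x\le M,\ 1\le y\le H-Rx\}.$$

Each $z\in Z$ lies on exactly one line of $\mathcal L$ in each direction. For a map $a$ defined on $\mathcal L$, write $a(z)$ for the $R$-tuple of its values on these lines.

Give the lines independent uniform labels $\lambda\colon\mathcal L\to U$, and put

$$w_\mu(z)=\frac{N^R\mu(\lambda(z))}{MH},\qquad \operatorname{val}_\lambda(\mu,g)=\max_{a\colon\mathcal L\to A}\ \sum_{z\in Z}w_\mu(z)\,g(\lambda(z),a(z)).$$

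The actions are chosen after all labels are known, and lines with equal labels may receive different actions.

**Lemma 2.** *For every $\mu$ and $g$, with probability at least $1-T^{-2}$,*

$$|\operatorname{val}_\lambda(\mu,g)-\operatorname{val}(\mu,g)|\le1/T.$$

**Proof.** Write $\lambda_t(c)$ for the label of the line $y+tx=c$, and read $c$ modulo $H$. Averages over $x$ are taken on $[M]$, and averages over $y$ or $c$ on $\mathbb Z_H$. For $0\le r\le R$ put

$$W_r=\max_F\ \mathbb E_{x,y}\sum_{u\in U^R}\mu(u)\prod_{t\le r}\big(N\,\mathbf 1[\lambda_t(y+tx)=u_t]\big)\;g\big(u,(F_t(y+tx,u_t))_{t\in[R]}\big),$$

where $F$ ranges over tuples of maps $F_t\colon\mathbb Z_H\times U\to A$.

For $r=0$ the inner sum is at most $\operatorname{val}(\mu,g)$ at every point, and equality is attained by maps that ignore their first argument. Hence $W_0=\operatorname{val}(\mu,g)$. The expression for $W_R$ differs from that for $\operatorname{val}_\lambda$ only by the points of $[M]\times[H]$ outside $Z$. There are at most $RM^2$ of them, so

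$$|W_R-\operatorname{val}_\lambda(\mu,g)|\le N^RRM/H\le T^{-2}.$$

Put $\delta=T^{-3}$. It suffices to prove, for each $r\in[R]$, that

$$|W_r-W_{r-1}|\le5\delta\quad\text{with probability at least }1-2T^{-8}.\tag{2}$$

For $F=(F_t)_{t\ne r}$, $c\in\mathbb Z_H$, $e\in U$, and $a\in A$, write $c_t=c+(t-r)x$ and define

$$\Phi_F(x,c,e,a)=N\sum_{u:\,u_r=e}\mu(u)\prod_{t<r}\big(N\,\mathbf 1[\lambda_t(c_t)=u_t]\big)\,g(u,a'),$$

where $a'_r=a$ and $a'_t=F_t(c_t,u_t)$ for $t\ne r$. Note that $|\Phi_F|\le T^R$. Let $\psi_F(c,e)=\max_a\mathbb E_x\Phi_F(x,c,e,a)$. Substituting $c=y+rx$ and maximizing over $F_r$, we obtain

$$W_{r-1}=\max_F\ \mathbb E_{c,e}\,\psi_F(c,e),\qquad W_r=\max_F\ \mathbb E_c\,\psi_F(c,\lambda_r(c)),\tag{3}$$

with $e$ uniform in $U$. The functions $\psi_F$ do not depend on $\lambda_r$. We will approximate them by a small family of bounded functions in the norm $\|\psi\|=\mathbb E_c\max_e|\psi(c,e)|$.

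We use the following consequence of $H>RM$ twice: for fixed $c$, the sets $\{(t,c_t):t\ne r\}$ belonging to different $x\in[M]$ are disjoint.

*Boundedness.* Let $\Delta(c,e)$ be the average $\mathbb E_x\Phi_F$ with $g$ replaced by $1$. It does not depend on $F$, and $|\psi_F|\le\Delta$. As a function of the random labels, $\Delta(c,e)$ is an average of $M$ independent variables in $[0,T^R]$, each with mean at most $N$. Its standard deviation is at most $T^R/\sqrt M$. Therefore

$$\mathbb E\,\|(\Delta-N)_+\|\le T^{R+1}/\sqrt M\le T^{-11}.$$

By Markov's inequality, $\|(\Delta-N)_+\|\le\delta$ with probability at least $1-T^{-8}$. Fix $\lambda_1,\dots,\lambda_{r-1}$ with this property. Truncating any $\psi_F$ to $[-N,N]$ then changes it by at most $\delta$ in norm.

*Sampling.* Fix $F$. Form a set $Q$ by taking each pair $(t,c')\in([R]\setminus\{r\})\times\mathbb Z_H$ independently with probability $q=T^{-12}$. In $\mathbb E_x\Phi_F(x,c,e,a)$, multiply the term with index $x$ by $q^{-(R-1)}$ if all its pairs $(t,c_t)$, $t\ne r$, belong to $Q$, and by zero otherwise.

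The modified terms are independent. Their average is an unbiased estimate with variance at most $T^{2R}q^{-R}/M=T^{-12R}$. Let $\widetilde\psi(c,e)$ be the maximum of these estimates over $a$. Summing the standard deviations over $e$ and $a$ gives

$$\mathbb E_Q\|\widetilde\psi-\psi_F\|\le T^{2-6R}\le\delta/3.$$

By Markov's inequality, some $Q$ satisfies both $|Q|\le3qRH$ and $\|\widetilde\psi-\psi_F\|\le\delta$. The truncation of this $\widetilde\psi$ to $[-N,N]$ is within $2\delta$ of $\psi_F$.

*Counting.* The function $\widetilde\psi$ is determined by $Q$ and by the maps $F_t(c',\cdot)$ with $(t,c')\in Q$. As $F$ varies, the number of truncated approximations is therefore at most

$$\big(|A|^N/q\big)^{3qRH}\le\exp(T^{-9}H).$$

Now reveal $\lambda_r$. For each such approximation $\psi$, Hoeffding's inequality gives

$$\Pr\big[\,|\mathbb E_c\psi(c,\lambda_r(c))-\mathbb E_{c,e}\psi(c,e)|>\delta\,\big]\le2\exp(-T^{-8}H/2).$$

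With probability at least $1-T^{-8}$, none of these deviations occurs. In that event the two averages in (3) differ by at most $2\delta+\delta+2\delta$ for every $F$. This gives (2) and proves Lemma 2. □

The source of hardness is the following theorem of Harsha, Khot, Lee, and Thiruvenkatachari [14]. Consider systems of linear equations over $\mathbb F_2$ in $n_0$ variables, with three distinct variables in each equation. For every constant $C$, with $\eta=(\log n_0)^{-C}$, it is NP-hard under randomized polynomial reductions to distinguish the cases

(Y) some assignment satisfies at least a $1-\eta$ fraction of the equations;

(N) every assignment satisfies at most a $1/2+\eta$ fraction of the equations.

Our main result says that it is hard to decide at which end of the range in (1) the mill optimum lies.

**Theorem 1.** *For every $\varepsilon>0$ there is a randomized quasipolynomial reduction from SAT to instances in $\mathbb R^{20}$ with zero opening costs such that, with probability at least $3/5$:*

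(i) $\mathrm{OPT_D}\ge(1-\varepsilon)\ln m\cdot\mathrm{OPT_U}$;

(ii) *if the formula is satisfiable, then* $\mathrm{OPT_M}\ge(1-\varepsilon)\,\mathrm{OPT_D}$;

(iii) *if the formula is unsatisfiable, then* $\mathrm{OPT_M}\le(1+\varepsilon)\,\mathrm{OPT_U}$.

**Proof.** Let $\varepsilon$ be small and rational. By Lemma 1, it suffices to construct a line instance of order 5 satisfying (i)–(iii) with $O(\varepsilon)$ in place of $\varepsilon$. Apply [14] with $C=60$. Asymptotic notation below refers to $n_0\to\infty$ with $\varepsilon$ fixed.

A *literal* is a pair $(i,b)\in[n_0]\times\mathbb F_2$. It is *true* under an assignment $\xi$ if $\xi_i+b=1$. For $\tau\in\{0,1\}$ define a distribution $\nu_\tau$ on triples of literals as follows. Choose a random equation $\xi_{i_1}+\xi_{i_2}+\xi_{i_3}=\beta$, with its variables in random order. Choose uniform bits subject to $b_1+b_2+b_3=\beta+\tau$, and output the literals $l_s=(i_s,b_s)$, $s=1,2,3$.

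**Lemma 3.** *In case* (Y), *under a suitable assignment, a triple contains a true literal with probability at least $1-\eta$ under $\nu_1$ and at most $3/4+\eta$ under $\nu_0$. In case* (N), *for all $\{0,1\}$-valued functions $G_1,G_2,G_3$ on literals, the expectations of $G_1(l_1)G_2(l_2)G_3(l_3)$ under $\nu_0$ and $\nu_1$ differ by at most $3\eta$.*

**Proof.** If the chosen equation is satisfied, the three truth values are uniform subject to having parity $\tau$. This gives the first claim.

For the second, put $f_s(i)=(G_s(i,0)-G_s(i,1))/2$. Averaging over the bits shows that the difference of the expectations is $2\Lambda(f_1,f_2,f_3)$, where

$$\Lambda(f_1,f_2,f_3)=\mathbb E\,(-1)^\beta f_1(i_1)f_2(i_2)f_3(i_3)$$

is a symmetric trilinear form. By (N), $\Lambda(f,f,f)\le2\eta$ on $\{-1,1\}^{n_0}$. This polynomial is odd and multilinear in the coordinates of $f$, so $|\Lambda(f,f,f)|\le2\eta$ on $[-1,1]^{n_0}$.

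Take independent uniform signs $\chi_1,\chi_2,\chi_3$ and put $f=\sum_s\chi_sf_s$. Then $|f|\le3/2$ and

$$6\Lambda(f_1,f_2,f_3)=\mathbb E\,\chi_1\chi_2\chi_3\,\Lambda(f,f,f).$$

Hence $2|\Lambda(f_1,f_2,f_3)|\le9\eta/4$, which proves Lemma 3. □

*Step 1: a system with $K$ levels.* Put

$$K=\lceil\log n_0\rceil^{10},\qquad h=\lceil\log_{4/3}(K/\varepsilon)\rceil,\qquad R=K3^h.$$

Since $\log_{4/3}3<3.82$, we have $R=O(K^{4.82})$. Let $U$ be the set of $h$-tuples of literals, and call a label true if all its literals are true. Identify $[R]$ with $[K]\times[3]^h$, and call the first component the *level* of a position.

For $\ell\in[K]$ define a distribution $\mu_\ell$ on $U^R$. For each level $\ell'\in[K]$ draw $h$ triples, from $\nu_1$ if $\ell'=\ell$ and from $\nu_0$ otherwise, all independently. The label in position $(\ell',s_1,\dots,s_h)$ consists of literal $s_1$ of the first triple of level $\ell'$, literal $s_2$ of the second, and so on.

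Consider case (Y). A level has a true label exactly when each of its $h$ triples contains a true literal. Thus, under $\mu_\ell$, the least level with a true label equals $\ell$ with probability at least

$$1-h\eta-K(3/4+\eta)^h\ge1-\varepsilon-o(1).\tag{4}$$

Consider case (N), and take any maps $\sigma_t\colon U\to\{0,1\}$. When all triples but one are fixed, $\prod_t\sigma_t(u_t)$ has the form $G_1(l_1)G_2(l_2)G_3(l_3)$ in the remaining triple, because each label uses at most one of its literals. The distributions $\mu_\ell$ and $\mu_{\ell'}$ differ in at most $2h$ triples. Replacing these one at a time and applying Lemma 3, we get

$$\Big|\sum_u(\mu_\ell(u)-\mu_{\ell'}(u))\prod_t\sigma_t(u_t)\Big|\le6h\eta.\tag{5}$$

*Step 2: transfer to the plane.* Take $A=\{0,1\}$ and $T=N=(2n_0)^h$, and label the lines of $\mathcal L$ at random. The level of a line is the level of its direction. We have

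$$\ln|Z|\le56R\ln T=O(K^{4.92}\log K)=o(K^5).\tag{6}$$

Apply Lemma 2 to the following pairs:

- $\mu=\mu_\ell$ and $g=1$;
- in case (Y), $\mu=\mu_\ell$ and $g$ the indicator of the event estimated in (4);
- in case (N), $\mu=(\mu_\ell+\mu_{\ell'})/2$ and $g(u,a)=\dfrac{\mu_\ell(u)-\mu_{\ell'}(u)}{\mu_\ell(u)+\mu_{\ell'}(u)}\prod_ta_t$, where $0/0=0$.

There are $O(K^2)$ pairs, so all conclusions hold together with probability $1-o(1)$. Assume that they do.

The first item shows that $w_{\mu_\ell}$ has total mass within $1/T$ of $1$. Normalize it to a probability distribution $P_\ell$ on $Z$. This changes the weight of any event by at most $1/T$. Put $\zeta=6h\eta+4/T$. For large $n_0$, inequalities (4) and (5) yield:

(Y′) In case (Y), with probability at least $1-2\varepsilon$ over $z\sim P_\ell$, the least level of a line through $z$ with a true label equals $\ell$.

(N′) In case (N), for every set of lines and all $\ell,\ell'$, the probabilities that $z$ lies on none of these lines under $P_\ell$ and $P_{\ell'}$ differ by at most $\zeta$.

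*Step 3: the product.* Let the set of facilities be $\mathcal L^5$. For $z\in Z^5$ denote by $S(z)$ the set of facilities incident with $z$ in all five components. Put $k=K^5$, and identify $[K]^5$ with $[k]$ in lexicographic order. For $\ell=(\ell_1,\dots,\ell_5)\in[k]$ let $\mathbf P_\ell=P_{\ell_1}\times\dots\times P_{\ell_5}$. Define

$$v_\ell=(1+\varepsilon)^\ell,\qquad B=k|Z|^5v_k.$$

For each $z\in Z^5$ and $\ell\in[k]$, place $\lfloor B\,\mathbf P_\ell(z)/v_\ell\rfloor$ customers of value $v_\ell$ at $z$.

The construction takes time $2^{O(k)}$ times a polynomial in the length of the system, which is quasipolynomial. Since $m\le B/\varepsilon$, estimate (6) gives

$$\ln m\le(1+o(1))\,\varepsilon k.$$

Rounding down loses total value at most $k|Z|^5v_k=B$. Hence $B(k-1)\le\mathrm{OPT_D}\le Bk$. For every $p\ge0$, summing a geometric series gives

$$\sum_{\ell:\,v_\ell\ge p}\frac p{v_\ell}\le\frac{1+\varepsilon}{\varepsilon}.\tag{7}$$

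So no uniform price earns more than $B(1+\varepsilon)/\varepsilon$. The uniform price $v_1$ earns at least $B\sum_\ell v_1/v_\ell-Bv_1/v_k$. Therefore

$$\mathrm{OPT_U}=(1-o(1))\,B(1+\varepsilon)/\varepsilon.\tag{8}$$

These estimates prove (i).

*Step 4: revenue in case* (Y). If all five lines of a facility have true labels, give it the price $v_\ell$, where $\ell$ is the tuple of their levels. Give every other facility the price $\infty$.

By (Y′) and the choice of lexicographic order, the least price in $S(z)$ equals $v_\ell$ with probability at least $1-10\varepsilon$ over $z\sim\mathbf P_\ell$. Consequently,

$$\mathrm{OPT_M}\ge Bk(1-10\varepsilon)-B,$$

which proves (ii).

*Step 5: revenue in case* (N). Fix arbitrary prices, and let $\pi(z)$ be the least price in $S(z)$.

Fix a number $p$ and four components of $z$. Call a line cheap if, together with some four lines through the fixed points, it forms a facility of price at most $p$. Then $\pi(z)>p$ exactly when the remaining point lies on no cheap line. Applying (N′) to one component at a time gives

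$$|\mathbf P_\ell(\pi>p)-\mathbf P_1(\pi>p)|\le5\zeta\qquad\text{for all }\ell\in[k]\text{ and all }p.$$

The payment of a customer of value $v$ can be written as

$$\pi\,\mathbf 1[\pi\le v]=\int_0^v\big(\mathbf 1[\pi>p]-\mathbf 1[\pi>v]\big)\,dp.$$

Its expectations under $\mathbf P_\ell$ and $\mathbf P_1$ thus differ by at most $10\zeta v$. By (7), the revenue is at most

$$B\sum_{\ell}\mathbb E_{\mathbf P_\ell}\frac{\pi\,\mathbf 1[\pi\le v_\ell]}{v_\ell}\le B\,\mathbb E_{\mathbf P_1}\sum_{\ell}\frac{\pi\,\mathbf 1[\pi\le v_\ell]}{v_\ell}+10Bk\zeta\le B\Big(\frac{1+\varepsilon}{\varepsilon}+10k\zeta\Big).$$

Here $k\zeta=o(1)$, because $k=O(\log^{50}n_0)$, $h=O(\log\log n_0)$, $\eta=\log^{-60}n_0$, and $T\ge n_0$. Comparison with (8) proves (iii), and Theorem 1 follows. □

**Corollary 1.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $d\ge20$ and $\varepsilon>0$. No polynomial algorithm approximates mill pricing with zero opening costs in $\mathbb R^d$ within $(1-\varepsilon)\ln m$ for all large $m$. Thus the guarantee* (1) *of the best uniform price is asymptotically optimal.*

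**Proof.** Apply Theorem 1 with $\varepsilon'$ such that $(1-\varepsilon')^2/(1-\varepsilon)>1+2\varepsilon'$. On a satisfiable formula the supposed algorithm earns more than $(1+2\varepsilon')\mathrm{OPT_U}$. On an unsatisfiable formula it earns at most $(1+\varepsilon')\mathrm{OPT_U}$. Since $\mathrm{OPT_U}$ is easy to evaluate, this places SAT in BPQP. □

In dimension 4 we use a single copy of the plane and transfer the hard instances of Chalermsook, Laekhanukit, and Nanongkai [9, Lemma 6.3]. We need their result in the following form. Fix $\varepsilon>0$, and let $R$ be at least a constant depending on $\varepsilon$ and at most polylogarithmic in $s$. A randomized reduction, running in time polynomial in its output, maps a 3SAT formula with $s$ variables to a set instance with

$$|S_j|\le R,\qquad n_0\le(sR)^{1+\varepsilon}\ \text{facilities},\qquad m_0\le R^{O(R)}s^{1+\varepsilon}\ \text{customers}.$$

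The optimal revenues in the satisfiable and unsatisfiable cases are separated by a factor $R^{1-\varepsilon}$.

We also use the inequality of Carlen, Lieb, and Loss [6]. If $\varrho$ is a uniform permutation of a set of size $r$, and $f_1,\dots,f_r$ are nonnegative functions on this set, then

$$\mathbb E\prod_if_i(\varrho(i))\le\prod_i(\mathbb E f_i^2)^{1/2}.\tag{9}$$

**Theorem 2.** *Fix $d\ge4$ and $\varepsilon>0$. Mill pricing with zero opening costs in $\mathbb R^d$ has no polynomial algorithm with ratio $(\ln m)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPQP}$. It has no polynomial algorithm with a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Take any set instance with $n_0$ facilities, $m_0$ customers, and sets of size at most $R$, where $R\ge2$. We construct a line instance of order 1 whose optimum, after a known scaling, is within an absolute constant factor of the original one.

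Scale the largest value to $1$, delete the customers of value below $1/m_0$, and round the other values down to powers of two. After the scaling, this changes the optimum by a factor of at most $4$. Denote the new optimum by $\mathrm{OPT}_0$ and the sum of the values by $V$.

Let $A$ consist of the distinct values and $\infty$. In any set instance with these values, prices may be restricted to $A$, since rounding all prices up to $A$ decreases no payment. Let $U$ consist of the facilities and one blank symbol.

Define a random pair $(u,v)$ as follows. Choose customer $j$ with probability $v_j/V$ and put $v=v_j$. Place the members of $S_j$ in distinct random positions of an $R$-tuple $u$, and fill the other positions with blanks. Denote the joint distribution by $\mu(u,v)$ and its marginal by $\mu(u)$.

For $a\in A^R$, let $\pi$ be the least $a_t$ over the nonblank positions of $u$. Let $g(u,a)$ be the conditional expectation of $\pi\mathbf 1[\pi\le v]/v$ given $u$, and put $g=0$ where $\mu(u)=0$. We claim that

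$$\mathrm{OPT}_0\le V\operatorname{val}(\mu,g)\le6\,\mathrm{OPT}_0.\tag{10}$$

For the left inequality, use the same optimal prices in every position. For the right one, fix maps $\sigma_1,\dots,\sigma_R\colon U\to A$. Price the original facilities independently at random: with probability $1/2$ facility $i$ gets $\infty$, and otherwise it draws a uniform $t\in[R]$ and gets $\sigma_t(i)$.

Fix a customer $j$, a facility $i\in S_j$, and a position $t$ with $\sigma_t(i)\le v_j$. For $i'\in S_j\setminus\{i\}$, let $\beta_{i'}$ be the fraction of positions $t'$ for which $(\sigma_{t'}(i'),i')$ lexicographically precedes $(\sigma_t(i),i)$. Break ties by facility number, which does not affect payments. Under the random prices, the probability that $i$ draws $t$ and is selected by $j$ equals

$$\frac1{2R}\prod_{i'}(1-\beta_{i'}/2).$$

Now consider the random placement of $S_j$ in distinct positions. Given that $i$ occupies position $t$, the fraction of the remaining positions in which $i'$ does not precede $i$ is at most $1-\beta_{i'}+1/R$. Apply (9) to these $R-1$ positions, using the constant function $1$ for blanks. The probability that $i$ occupies $t$ and is selected is at most

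$$\frac1R\prod_{i'}(1-\beta_{i'}+1/R)^{1/2}\le\frac1R\prod_{i'}\big[(1-\beta_{i'}/2)(1+1/R)\big]\le\frac3R\prod_{i'}(1-\beta_{i'}/2).$$

Multiplying by $\sigma_t(i)$ and summing over $j$, $i$, and $t$ proves (10).

Put $T=\max\{100,\,n_0+1,\,R,\,4\lceil\log_2m_0\rceil+4\}$. Then $T\ge|A|$, and (1) and (10) give $\operatorname{val}(\mu,g)\ge4/T$. Label $\mathcal L$ at random, and take the lines with nonblank labels as facilities. With $B=T|A||Z|$, place

$$\Big\lfloor\frac{BN^R\mu(\lambda(z),v)}{MHv}\Big\rfloor$$

customers of each value $v$ at each point $z\in Z$. Their total number satisfies $m\le m_0T^{O(R)}$.

Without rounding, the optimal revenue would be $B\operatorname{val}_\lambda(\mu,g)$, and rounding loses at most $B/T$. By Lemma 2, with probability at least $1-T^{-2}$ the optimum lies between $\frac12B\operatorname{val}(\mu,g)$ and $2B\operatorname{val}(\mu,g)$. Lemma 1 with $\gamma=1$ moves this instance to $\mathbb R^4$.

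Apply the construction to the instances of [9]. It yields a gap of $\Omega(R^{1-\varepsilon})$ with $\ln m=O(R\log s)$. For constant $R$ the reduction is polynomial and the gap is an arbitrarily large constant. For $R=\lceil(\log s)^{1/\varepsilon}\rceil$ the reduction is quasipolynomial and $\ln m=O(R^{1+\varepsilon})$, so the gap exceeds $(\ln m)^{1-2\varepsilon}$ for large $s$. Since $\varepsilon$ is arbitrary, Theorem 2 follows. □

## CONCLUSION

Under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, the approximation threshold of mill pricing for a given location is $(1+o(1))\ln m$ in every Euclidean space of fixed dimension at least 20. In the worst case, a polynomial algorithm that sets a separate price at every facility has asymptotically the same guarantee as one that sets a single price. Under the same assumption, the exponent of the logarithm cannot be lowered in any fixed dimension at least 4.

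The reductions behind these two statements are randomized and quasipolynomial, so they do not establish Log-APX-completeness with respect to AP-reducibility. We do not know whether the threshold in fixed dimension follows from $\mathrm P\ne\mathrm{NP}$ alone, or what the least dimension is in which it holds.
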